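# Normalized Ornstein-Uhlenbeck processes with dependent jumps and the priors that arise as their marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

Griffin (2007) builds a stationary time-varying distribution by normalizing Poisson jumps that decay exponentially. Its marginal is a normalized random measure with Lévy density $k(x)/x$, where $k$ must be non-increasing. This paper keeps that formula but asks only that the jumps be stationary. Suppose that, near zero, $k$ is at finite Hellinger distance from a positive function satisfying $k_0(bx)\ge k_0(x)$ for a single $b\in(0,1)$. Then every prior that is absolutely continuous with respect to the normalized random measure is exactly the marginal of an ergodic process of this form. This includes every Pitman-Yor process with discount in $[0,1)$. The condition is also necessary under a regularity assumption, which holds whenever $k$ is monotone or of bounded variation near zero. A second construction, not necessarily ergodic, gives every discrete Gibbs-type prior with infinitely many atoms.

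## 1 Introduction

A time-varying mixture model draws the parameter of an observation made at time $t$ from a random discrete distribution $G_t$. The law of $G_t$ at a fixed time controls the clustering of the data, so it should be possible to choose this law freely. Common choices are the Dirichlet process (Ferguson, 1973), normalized random measures (Kingman, 1975), the Pitman-Yor process (Pitman and Yor, 1997) and Gibbs-type priors (Gnedin and Pitman, 2006).

Griffin (2007) uses the Ornstein-Uhlenbeck (OU) processes of Barndorff-Nielsen and Shephard (2001) to define

$$
G_t=\frac1{T_t}\sum_i I(\tau_i\le t)\,e^{-\lambda(t-\tau_i)}J_i\,\delta_{\theta_i},
\qquad
T_t=\sum_i I(\tau_i\le t)\,e^{-\lambda(t-\tau_i)}J_i ,
\tag{1}
$$

where the points $(\tau_i,J_i)$ form a Poisson process. Atoms never disappear and the ratios of their weights never change. Hence, for $s<t$,

$$
G_t=wG_s+(1-w)\epsilon,\qquad w=e^{-\lambda(t-s)}T_s/T_t, \tag{2}
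$$

with $\epsilon$ carried by new atoms. Theorem 1 of that paper identifies the marginal as a normalized random measure. Only self-decomposable measures occur.

Other dynamics are available. Lin *et al* (2010) add, remove and move atoms. Pitman-Yor marginals are obtained by Griffin and Steel (2011) from stick-breaking, by Caron *et al* (2017) from an urn scheme and by Feng and Sun (2026) from diffusions. Closer to (1) is the work of Gnedin and Pitman (2005a). They show that Pitman-Yor partitions with non-negative parameters are regenerative, which yields a recursion like (2) for those priors. Pitman and Yor (1996) and Gnedin and Pitman (2005b) derive weights from self-similar random sets, in which the newest weight is an unfinished interval that keeps growing. These results do not determine which priors are compatible with (1).

This paper studies that question when $(\tau_i,J_i)$ is any stationary point process. The main theorem replaces self-decomposability by a much weaker condition on the small jumps. It also replaces the single marginal by all priors having a density with respect to it. Within a wide regularity class, it shows that no further weakening is possible.

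Section 2 fixes notation and recalls the Poisson case. Section 3 states the results, and Section 4 describes their limits. Proofs are given in the appendix.

## 2 Background

### 2.1 Normalized random measures

All priors considered are laws of $\sum_i p_i\delta_{\theta_i}$. The weights sum to one, and the $\theta_i$ are drawn independently, and independently of the weights, from a fixed non-atomic distribution $H$. A prior is identified with the law of its ranked weights $p$. Collections of weights are treated as multisets, so that $cp\subset p'$ means that $p'$ contains a copy of $p$ scaled by $c$.

Let $k\ge0$ be measurable, with

$$
\int_0^\infty \min(1,x)\,k(x)\frac{dx}{x}<\infty,\qquad \int_0^1k(x)\frac{dx}x=\infty .
$$

The prior $\mathrm{NRM}(k)$ is obtained by dividing the points of a Poisson process with intensity $k(x)\,dx/x$ by their sum $T$. Conditioning on $T$ and giving it a new distribution produces a Poisson-Kingman prior (Pitman, 2003).

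**Example 1: Gamma.** The choice $k(x)=Me^{-x}$ gives the Dirichlet process with mass $M$.

**Example 2: Stable.** Let $k(x)=x^{-\alpha}$ with $0<\alpha<1$. Reweighting the Poisson law by a constant times $T^{-M}$, where $M>-\alpha$, gives the Pitman-Yor process $\mathrm{PY}(\alpha,M)$ (Pitman and Yor, 1997). The law of the weights given $T=z$ is written $\mathrm{PD}(\alpha\,|\,z)$.

### 2.2 The Poisson-driven process

A stationary Poisson process of jumps has an intensity of the form $\lambda\,d\tau\,\Lambda(dJ)$. The expected number of unnormalized weights in (1) that exceed $x$ is then $\int\log_+(J/x)\,\Lambda(dJ)$. By the mapping theorem, $G_t$ follows $\mathrm{NRM}(k)$ with

$$
k(x)=\Lambda(x,\infty). \tag{3}
$$

This is Griffin's theorem in the present notation, where $k$ plays the role of the tail function $W^+$. The Poisson construction therefore gives exactly the priors $\mathrm{NRM}(k)$ with $k$ non-increasing on the whole of $(0,\infty)$.

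## 3 The SOU processes

**Definition 1** Let $\lambda>0$. Let $(\tau_i,J_i)$ be a point process on $\mathbb R\times(0,\infty)$ whose law is invariant under shifts of time, with $0<T_t<\infty$ almost surely. Attach independent marks $\theta_i\sim H$. Then (1) is called a *stationary-jump OU (SOU) process*. It is *ergodic* if the point process is ergodic. A prior is *attainable* if it is the law of $G_t$ for some SOU process.

Rescaling time shows that attainability does not depend on $\lambda$. Every SOU process satisfies (2). Since $T_t$ is stationary, $\lambda$ remains the exponential rate at which old atoms lose their share.

Two conditions on $k$ will be used.

**(S)** There are $x_0>0$, $b\in(0,1)$ and a measurable $k_0:(0,x_0)\to(0,\infty)$ such that $k_0(bx)\ge k_0(x)$ for all $x<x_0$, and

$$
\int_0^{x_0}\Big(\sqrt{k(x)}-\sqrt{k_0(x)}\Big)^2\frac{dx}x<\infty .
$$

**(R)** For every sufficiently small $b>0$,

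$$
\int_0^{1}\Big(\sqrt{k(x)}-\sqrt{k(bx)}\Big)_+^2\,\frac{dx}x<\infty .
$$

The inequality in (S) is a local form of semi-selfdecomposability (Maejima and Naito, 1998). Condition (R) is a regularity assumption and requires no uniformity in $b$. It clearly holds if $k$ is non-increasing near zero. It also holds if $k$ has bounded variation near zero, because $(\sqrt u-\sqrt v)^2\le|u-v|$. In particular it holds for every $k$ that is monotone near zero.

**Theorem 1**

*(a) If $k$ satisfies (S), then for every $\lambda>0$, every prior that is absolutely continuous with respect to $\mathrm{NRM}(k)$ is the marginal of an ergodic SOU process.*

*(b) If $k$ satisfies (R) but not (S), then the marginal of every SOU process, ergodic or not, is singular with respect to $\mathrm{NRM}(k)$.*

**Corollary 1** *Assume (R). A prior that is absolutely continuous with respect to $\mathrm{NRM}(k)$ is attainable if and only if (S) holds. This applies to $\mathrm{NRM}(k)$ itself, and to each Poisson-Kingman prior whose mixing distribution has a density with respect to the law of $T$.*

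Every marginal in (3) satisfies (S) with $k_0=k$. Part (a) is deduced from the following result, which applies to arbitrary weights.

**Theorem 2** *Let $(p_n,w_n)_{n\in\mathbb Z}$ be a stationary ergodic sequence, where each $p_n$ is a collection of weights summing to one. Suppose that $0<w_n\le1$, $w_np_{n-1}\subset p_n$ and $0<\mathrm E\log(1/w_0)<\infty$. Then every prior that is absolutely continuous with respect to the law of $p_0$ is the marginal of an ergodic SOU process.*

An ordinary time change would produce the required marginal, but would in general destroy the constant decay rate. The proof passes the holding times through a family of queues, which preserves both.

### 3.1 Pitman-Yor and Gibbs-type marginals

Suppose that $k$ is regularly varying at zero with index $-\alpha$, where $0<\alpha<1$. Then $k(bx)/k(x)\to b^{-\alpha}>1$, so (R) and (S) both hold. Examples 1 and 2 now give the following.

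**Corollary 2** *For every such $k$, the prior $\mathrm{NRM}(k)$ is the marginal of an ergodic SOU process. So is $\mathrm{PY}(\alpha,M)$ for all $0\le\alpha<1$ and $M>-\alpha$.*

Dependence between the jumps is essential here.

**Result 1** *Let $0<\alpha<1$. Poisson jumps in (1) cannot give the marginal $\mathrm{PY}(\alpha,M)$ with $M\ne0$. Nor can they give $\mathrm{NRM}(k)$ if $k$ is regularly varying at zero with index $-\alpha$ and is not almost everywhere equal to a non-increasing function.*

This does not conflict with the process named OUPY by Griffin (2007). That process is built from a generalized Gamma Lévy density, and its marginal is a normalized random measure.

A Gibbs-type prior may be singular with respect to the normalized stable prior, as $\mathrm{PD}(\alpha\,|\,z)$ is. Such priors are reached by an explicit construction.

**Theorem 3** *A discrete Gibbs-type prior is attainable if and only if it has infinitely many atoms almost surely. In particular, let $G_t$ be the Poisson-driven process with $k(x)=x^{-\alpha}$, $0<\alpha<1$. Let $z$ be independent of it, with any law $\gamma$ on $(0,\infty)$, and put*

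$$
\sigma(t)=\sup\{s\le t:T_{s-}=z\}.
$$

*Then $G_{\sigma(t)-}$ is a version of an SOU process with marginal $\int\mathrm{PD}(\alpha\,|\,z)\,\gamma(dz)$.*

### 3.2 Marginals close to the Dirichlet process

Suppose that $k$ is non-decreasing near zero, with $k(0+)=M$. Then (R) holds, and $\mathrm{NRM}(k)$ is attainable if and only if

$$
M>0\quad\text{and}\quad\int_0^1\big(\sqrt{k(x)}-\sqrt M\big)^2\frac{dx}x<\infty. \tag{4}
$$

Indeed, (4) gives (S) with $k_0=M$. Conversely, (S) implies that $\sqrt{k(b^nx)}-\sqrt{k_0(b^nx)}\to0$ for almost every $x<x_0$. Hence $0<k_0\le M\le k$ almost everywhere near zero, which gives (4).

**Example 3: A sharp threshold.** Let $k(x)=M+(\log(1/x))^{-\beta}$ near zero, with $M,\beta>0$. Then $\mathrm{NRM}(k)$ is attainable exactly when $\beta>1/2$. If the perturbation is subtracted instead, it is attainable for every $\beta>0$.

## 4 Discussion

Under (R), the normalized random measures that are compatible with (1) are now completely identified. The answer depends only on the small jumps, and it is unchanged when the prior is reweighted by a density. No converse is claimed when (R) fails.

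The extra marginals come at a cost. The jumps are dependent, several may arrive together, and the unnormalized measure need not be Markov. Samplers that rely on the Poisson structure therefore do not apply directly. The construction in Theorem 3 only postpones the arrivals of a Poisson-driven process, and may be the easiest starting point for computation.

## References

- Baccelli, F. and P. Brémaud (2003): *Elements of Queueing Theory*, 2nd edition, Springer.
- Barlow, R. E., D. J. Bartholomew, J. M. Bremner and H. D. Brunk (1972): *Statistical Inference under Order Restrictions*, Wiley.
- Barndorff-Nielsen, O. E. and N. Shephard (2001): "Non-Gaussian Ornstein-Uhlenbeck-based models and some of their uses in financial economics," *Journal of the Royal Statistical Society B*, 63, 167-241.
- Brown, M. (1971): "Discrimination of Poisson processes," *Annals of Mathematical Statistics*, 42, 773-776.
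- Caron, F., W. Neiswanger, F. Wood, A. Doucet and M. Davy (2017): "Generalized Pólya urn for time-varying Pitman-Yor processes," *Journal of Machine Learning Research*, 18.
- Feng, S. and W. Sun (2026): "Dynamical models for the two-parameter Poisson-Dirichlet distribution and the Pitman-Yor process," arXiv:2606.08925.
- Ferguson, T. S. (1973): "A Bayesian analysis of some nonparametric problems," *Annals of Statistics*, 1, 209-230.
- Gnedin, A. and J. Pitman (2005a): "Regenerative composition structures," *Annals of Probability*, 33, 445-479.
- Gnedin, A. and J. Pitman (2005b): "Self-similar and Markov composition structures," arXiv:math/0505687.
- Gnedin, A. and J. Pitman (2006): "Exchangeable Gibbs partitions and Stirling triangles," *Journal of Mathematical Sciences*, 138, 5674-5685.
- Griffin, J. E. (2007): "The Ornstein-Uhlenbeck Dirichlet process and other time-varying processes for Bayesian nonparametric inference," CRiSM Paper 07-3, University of Warwick. A later version is in *Journal of Statistical Planning and Inference*, 141 (2011), 3648-3664.
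- Griffin, J. E. and M. F. J. Steel (2011): "Stick-breaking autoregressive processes," *Journal of Econometrics*, 162, 383-396.
- Kingman, J. F. C. (1975): "Random discrete distributions," *Journal of the Royal Statistical Society B*, 37, 1-22.
- Lin, D., E. Grimson and J. Fisher (2010): "Construction of dependent Dirichlet processes based on Poisson processes," *Advances in Neural Information Processing Systems*, 1396-1404.
- Loynes, R. M. (1962): "The stability of a queue with non-independent inter-arrival and service times," *Proceedings of the Cambridge Philosophical Society*, 58, 497-520.
- Maejima, M. and Y. Naito (1998): "Semi-selfdecomposable distributions and a new class of limit theorems," *Probability Theory and Related Fields*, 112, 13-31.
- Pitman, J. (2003): "Poisson-Kingman partitions," in *Science and Statistics: A Festschrift for Terry Speed*, IMS, 1-34.
- Pitman, J. and M. Yor (1996): "Random discrete distributions derived from self-similar random sets," *Electronic Journal of Probability*, 1, paper 4.
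- Pitman, J. and M. Yor (1997): "The two-parameter Poisson-Dirichlet distribution derived from a stable subordinator," *Annals of Probability*, 25, 855-900.
- Takahashi, Y. (1990): "Absolute continuity of Poisson random fields," *Publications of the RIMS*, 26, 629-647.

## A Proofs

### A.1 Proof of theorem 2

Put $c=\mathrm E\log(1/w_0)$ and $\xi_n=c^{-1}\log(1/w_n)$. Let $\rho_0$ be the density of the target prior with respect to the law of $p_0$. The aim is to construct finite $r_n,Z_n\ge0$, jointly stationary and ergodic with the given sequence, such that

$$
r_n=\xi_n+Z_{n-1}-Z_n,\qquad \mathrm E[r_0\mid p_0]=\rho_0(p_0). \tag{5}
$$

*Queues.* We use the construction of Loynes (1962). Let the inputs $a_n\ge0$ and capacities $s_n\ge0$ be jointly stationary and ergodic, with means 1 and 2. By the ergodic theorem, the backlog

$$
B_n=\sup_{j\le n}\sum_{i=j+1}^n(a_i-s_i)
$$

is finite, and it satisfies $B_n=(B_{n-1}+a_n-s_n)_+$. The output $a_n+B_{n-1}-B_n$ lies in $[0,s_n]$. It has mean 1, because its sums telescope and $B_n/n\to0$ in probability. Also $\mathrm P(B_0=0)>0$, since otherwise the output would equal $s_n$.

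Let $Y_n$ and $r_n^0$ be the backlog and output for input $\xi_n$ and capacity $2\rho_0(p_n)$. Set $Z_n^0=0$. Given $\rho_j$ and $r^j$, define

$$
g_j(p_0)=\mathrm E[r_0^j\mid p_0],\qquad \rho_{j+1}=2\rho_j-g_j .
$$

Since $g_j\le2\rho_j$ and $g_j$ has mean 1, the function $\rho_{j+1}$ is again a probability density. Let $Z_n^{j+1}$ and $r_n^{j+1}$ be the backlog and output for input $r_n^0$ and capacity $2\rho_{j+1}(p_n)$. Then

$$
r_n^j=r_n^0+Z_{n-1}^j-Z_n^j\qquad\text{for all }j\ge0.
$$

With $q_j=2^{-j-1}$ we have $\sum_{j<m}q_jg_j=\rho_0-2^{-m}\rho_m$. The last term has mean $2^{-m}$, so $\sum_jq_jg_j=\rho_0$.

*Switching between queues.* Let $\omega$ denote the whole sequence $(p_n,w_n)$, and let $I_n=\{j:Z_n^j=0\}$. This set always contains 0. Given $\omega$, define a Markov chain $N_n$ as follows. If $N_n\notin I_n$, then $N_{n+1}=N_n$. Otherwise $N_{n+1}$ is drawn from $q$ conditioned on $I_n$. Every step preserves $q$, so there is a two-sided chain with $N_n\sim q$ given $\omega$, for all $n$.

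Let $\mathsf S$ be the shift. Then $(\mathsf S^n\omega,N_n)$ is a stationary Markov chain. The indicator of an invariant event therefore has the form $\chi(\omega,N_0)$, with $\chi(\mathsf S\omega,N_1)=\chi(\omega,N_0)$ almost surely. Since $\mathrm P(N_0=N_1=j\mid\omega)\ge q_j^2$, each $\chi(\cdot,j)$ is shift invariant, and hence constant. Since $\mathrm P(N_0=j,N_1=0)>0$, these constants agree. The chain is therefore ergodic.

A switch happens only between empty queues, so $Z_{n-1}^{N_n}=Z_{n-1}^{N_{n-1}}$. Hence $r_n=r_n^{N_n}$ and $Z_n=Y_n+Z_n^{N_n}$ satisfy (5).

*Continuous time.* Reweight the probability by $r_0$, and take an independent uniform variable $v$ on $(0,1)$. Define

$$
t_0=-v\,cr_0/\lambda,\qquad t_{n+1}-t_n=cr_n/\lambda\quad(n\in\mathbb Z).
$$

This is the usual suspension, or Palm inversion, of the sequence observed at the indices where $r_n>0$ (Baccelli and Brémaud, 2003, Chapter 1). The times $t_n$, marked by the variables with index $n$, are thus stationary and ergodic, and $t_n\to\pm\infty$ as $n\to\pm\infty$. By (5), $p_0$ now has the target law.

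Put $x_n=\exp\{c(Z_{n-1}+\xi_n)\}\,p_n$. Equation (5) and the inclusion $w_np_{n-1}\subset p_n$ give

$$
e^{-\lambda(t_n-t_{n-1})}x_{n-1}=e^{cZ_{n-1}}p_{n-1}\subset x_n .
$$

Let the remaining elements of $x_n$ be jumps arriving at time $t_n$. The fraction of the mass of $x_n$ inherited from $x_j$ is $w_{j+1}\cdots w_n$, which tends to zero as $j\to-\infty$. Every element of $x_n$ therefore has a finite arrival time. For $t_n\le t<t_{n+1}$, the unnormalized weights in (1) are exactly $e^{-\lambda(t-t_n)}x_n$. In particular $G_0$ has weights $p_0$. ∎

### A.2 Proof of theorem 1(a)

Extend $k_0$ to $[x_0,\infty)$ by the recursion $k_0(x)=k_0(bx)/2$. Then $k_0>0$ and $k_0(bx)\ge k_0(x)$ everywhere, and $k_0(x/b^j)\to0$ as $j\to\infty$. The bound $k_0\le2k+2(\sqrt k-\sqrt{k_0})^2$ on $(0,x_0)$ and the geometric decay beyond $x_0$ give $\int\min(1,x)k_0(x)\,dx/x<\infty$. Positivity and $k_0(bx)\ge k_0(x)$ give $\int_0^1k_0(x)\,dx/x=\infty$. The integral in (S) stays finite when extended to $(0,\infty)$.

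If $\nu\ll\nu_0$ and $\int(\sqrt{d\nu/d\nu_0}-1)^2d\nu_0<\infty$, then the Poisson law with intensity $\nu$ is absolutely continuous with respect to that with intensity $\nu_0$ (Brown, 1971; Takahashi, 1990). Hence $\mathrm{NRM}(k)\ll\mathrm{NRM}(k_0)$.

Let $\eta_n$ be independent Poisson processes with intensity $\{k_0(x)-k_0(x/b)\}\,dx/x$, and put $X_n=\bigcup_{j\ge0}b^j\eta_{n-j}$. This sequence is stationary and ergodic, and $bX_{n-1}\subset X_n$. The intensities telescope, so $X_n$ is Poisson with intensity $k_0(x)\,dx/x$.

Write $|X_n|$ for the sum of its points. Take $p_n=X_n/|X_n|$ and $w_n=b|X_{n-1}|/|X_n|\le1$. The averages of $\log(1/w_n)$ converge in probability to $\log(1/b)$. The ergodic theorem for non-negative variables then gives $\mathrm E\log(1/w_0)=\log(1/b)$, and Theorem 2 applies. ∎

### A.3 A one-sided square function inequality

From now on $\|\cdot\|$ is the $L^2$ norm for Lebesgue measure, and $h$ ranges over $\{2^j:j\in\mathbb Z\}$. Define

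$$
D_h\psi(y)=\frac1h\int_{y-h}^y\psi-\frac1h\int_y^{y+h}\psi .
$$

The Fourier multiplier of $D_h$ has modulus $4\sin^2(h\omega/2)/|h\omega|$. Plancherel's theorem gives the classical Littlewood-Paley equivalence

$$
C^{-1}\|\psi\|^2\le\sum_h\|D_h\psi\|^2\le C\|\psi\|^2. \tag{6}
$$

The next lemma shows that, when $\psi$ has a non-negative primitive, it is enough to count decreases away from the boundary.

**Lemma 1** *Let $\Phi\ge0$ be Lipschitz on $\mathbb R$ and vanish outside $(0,L)$. Put $\psi=\Phi'$ and $d(y)=\min(y,L-y)$. There is an absolute constant $C$ such that*

$$
\|\psi\|^2\le C\mathcal E,\qquad \mathcal E=\sum_h\int_{\{d\ge2h\}}(D_h\psi)_+^2 .
$$

*Proof.* Let $a_h$ and $b_h$ be the positive and negative parts of

$$
D_h\psi(y)=\{2\Phi(y)-\Phi(y-h)-\Phi(y+h)\}/h .
$$

The identity $2D_{2h}\psi(y)=D_h\psi(y-h)+2D_h\psi(y)+D_h\psi(y+h)$ gives

$$
b_h(y-h)+2b_h(y)+b_h(y+h)\le2b_{2h}(y)+a_h(y-h)+2a_h(y)+a_h(y+h).
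$$

The three terms on the left are non-negative, so $\sqrt6\,\|b_h\|\le2\|b_{2h}\|+4\|a_h\|$. Take $\ell^2$ norms over $h$, which are finite by (6). Since $\sqrt6>2$, it follows that $\|\psi\|^2\le C\sum_h\|a_h\|^2$. As $a_h\le2\Phi/h$, summing over $h>d(y)/2$ yields

$$
\|\psi\|^2\le C\mathcal E+C\int_0^L\Phi^2/d^2. \tag{7}
$$

Let $\mu(t)=\int_{\{d\le t\}}|\psi|$. Hardy's inequality gives $\int_0^\infty\mu(t)^2t^{-2}dt\le16\|\psi\|^2$.

Fix a power of two $K\ge4$. For $0<y\le L/2$, choose $h$ with $Kh\le y<2Kh$. In the progression $y+h\mathbb Z$, let $y_-$ be the point in $[h,2h)$, and let $y_+$ be the last point not exceeding $\min(L-h,Ky)$. There are at most $2K^2$ points $z$ of the progression strictly between $y_-$ and $y_+$, and each has $d(z)\ge2h$.

On this progression, $\Phi$ is its linear interpolant plus a combination of the values $hD_h\psi(z)$. The coefficients are those of the discrete Green function, and lie in $[0,2K^2]$. Hence

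$$
\Phi(y)\le\Phi(y_-)+\frac y{y_+}\Phi(y_+)+2K^2h\sum_za_h(z).
$$

The first term is at most $\mu(2y/K)$. If $L-h\le Ky$, so is the second. Otherwise $Ky/2\le y_+\le Ky$, and the second term is at most $2\mu(Ky)/K$. Therefore

$$
\frac{\Phi(y)}y\le\frac{2\mu(2y/K)}y+\frac{2\mu(Ky)}{Ky}+2K\sum_{|i|\le2K^2}\big(a_hI(d\ge2h)\big)(y+ih).
$$

Square and integrate, noting that each $h$ is used on one interval $[Kh,2Kh)$ only. Treating $y>L/2$ symmetrically gives

$$
\int_0^L\Phi^2/d^2\le CK^{-1}\|\psi\|^2+C_K\mathcal E .
$$

For a large absolute $K$, the first term is absorbed by the left side of (7). ∎

### A.4 Proof of theorem 1(b)

Assume (R), and take an SOU process whose marginal is not singular with respect to $\mathrm{NRM}(k)$. We prove (S).

*Step 1: logarithmic coordinates.* Let $\Delta(s)$ be the integral in (R) with $b=e^{-s}$. It is finite for all $s\ge s_0$, for some $s_0>0$. The function $\sqrt\Delta$ is measurable and, by the triangle inequality, subadditive.

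Put $\ell=2s_0+1$. Choose $C$ so that $\{t\in[s_0,2\ell]:\sqrt{\Delta(t)}>C\}$ has measure less than $1/2$. Every $s\in[\ell,2\ell]$ is then a sum of two points of $[s_0,2\ell]$ outside this set. So $\Delta$ is bounded on $[\ell,2\ell]$.

Place a weight $x$ at position $y=-\ell^{-1}\log x$. The Poisson process defining $\mathrm{NRM}(k)$ becomes a Poisson process $\Pi$ with intensity $f(y)^2=\ell k(e^{-\ell y})$, and

$$
\Delta_*:=\sup_{1\le s\le2}\int_0^\infty\big(f(y)-f(y+s)\big)_+^2\,dy<\infty. \tag{8}
$$

Rescale time so that $\lambda=\ell$. The unnormalized weights in (1) then move to the right at unit speed.

Let $r(y)=(\int_y^{y+1}f^2)^{1/2}$. We use the square root to stabilize the variance of Poisson counts, and define

$$
F(y)=\mathrm E\sqrt{\Pi[y,y+1)}=\varphi(r(y)).
$$

Here $\varphi(r)=\mathrm E\sqrt X$, where $X$ is Poisson with mean $r^2$. We have $\operatorname{Var}\sqrt X\le \mathrm E(\sqrt X-r)^2\le1$ and $\varphi'(r)=2r\,\mathrm E(\sqrt{X+1}-\sqrt X)$. Jensen's inequality and $\mathrm E(X+1)^{-1}\le r^{-2}$ give $r/\sqrt{1+r^2}\le\varphi'(r)\le2$. Hence

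$$
\frac{r+r'}{2+r+r'}\,|r-r'|\le|\varphi(r)-\varphi(r')|\le2|r-r'|. \tag{9}
$$

For $h\le1$, the triangle inequality bounds $r(y)-r(y+h)$ by the $L^2[y,y+h]$ norm of $(f-f(\cdot+1))_+$. Integrating, and using unit steps when $h>1$, we obtain

$$
\big\|(F-F(\cdot+h))_+\big\|_{L^2(0,\infty)}\le2\max(\sqrt h,h)\sqrt{\Delta_*}. \tag{10}
$$

*Step 2: good times.* Let $p_t$ be the weights of $G_t$. There are a set $A$ with $\mathrm P(p_0\in A)>0$ and a constant $C_0$ such that, on $A$, the law of $p_0$ is at most $C_0\,\mathrm{NRM}(k)$.

Take uniform variables $\zeta_1,\zeta_2$ on $(0,1)$, independent of each other and of the process. Let $\vartheta(p,\cdot)>0$ be a conditional quantile function of the total mass given the weights, in the Poisson model for $\mathrm{NRM}(k)$. Let $\Pi_t$ be the positions of $\vartheta(p_t,\zeta_1)p_t$. On $\{p_t\in A\}$, the law of $\Pi_t$ is at most $C_0$ times that of $\Pi$.

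The positions of the actual weights $T_tp_t$ are $\Pi_t+B_t$, for a stationary real process $B_t$. After multiplying all jumps by a constant, we may assume that

$$
e_t=I(p_t\in A,\ 0\le B_t\le1)
$$

has mean $q>0$. Put $U_t=B_t+\zeta_2$. Integrating over $\zeta_2$ shows that, for measurable $\Psi\ge0$,

$$
\mathrm E[e_t\Psi(\Pi_t,U_t)]\le C_0\int_0^2\mathrm E\,\Psi(\Pi,u)\,du. \tag{11}
$$

Let $V_t(y)$ be the square root of the number of points of $\Pi_t+U_t$ in $[y,y+1)$. Since atoms are never removed,

$$
t\mapsto V_t(y+t)\ \text{ is non-decreasing for every }y. \tag{12}
$$

Put $W_t(y)=V_t(y)-F(y-U_t)$. Counts of $\Pi$ in disjoint intervals are independent, and their square roots have variance at most one. So (11) gives $\mathrm E[e_t(\int gW_t)^2]\le4C_0\|g\|^2$ for bounded $g$ with compact support. By duality, every square-integrable random variable $\xi$ satisfies

$$
\big\|\mathrm E[\xi e_tW_t(\cdot)]\big\|\le2\sqrt{C_0\,\mathrm E\xi^2}. \tag{13}
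$$

In particular, $u=\mathrm E[e_0W_0(\cdot)]$ belongs to $L^2$.

*Step 3: balancing the good times.* For $h\ge1$, let $N_-$ and $N_+$ be the averages of $e_t$ over $(-h,0)$ and $(0,h)$. On these two intervals put $\delta_t=1-\min(N_-,N_+)/N_-$ and $\delta_t=1-\min(N_-,N_+)/N_+$ respectively, with $0/0=0$. The weight $e_t(1-\delta_t)$ is non-negative and has the same integral over both intervals. So (12) gives

$$
-\int_{-h}^h\operatorname{sgn}(t)\,e_t(1-\delta_t)V_t(y+t)\,dt\le0, \tag{14}
$$

and the left side is unchanged if a constant is subtracted from $V$. Define

$$
\varepsilon_h^2=\frac1h\int_{-h}^h\mathrm E[e_t\delta_t^2]\,dt=\mathrm E\,\frac{(N_+-N_-)^2}{\max(N_+,N_-)}.
$$

Let $\beta(h)=\mathrm E[N_+\log N_+]$, which lies in $[-1/e,0]$. The second derivative of $x\log x$ is $1/x$, so stationarity gives $\varepsilon_h^2\le8\{\beta(h)-\beta(2h)\}$. The sum telescopes, and

$$
\sum_{h\ge1}\varepsilon_h^2<\infty. \tag{15}
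$$

*Step 4: $F$ is close to a monotone function.* Fix $R>0$. Let $\Gamma_R\ge0$ be the isotonic regression of $F$ on $[0,R]$, that is, the derivative of the greatest convex minorant of $y\mapsto\int_0^yF$ (Barlow *et al*, 1972). Put $\psi=F-\Gamma_R$ on $[0,R]$ and $\psi=0$ elsewhere.

The function $\Phi(y)=\int_0^y\psi$ is Lipschitz and non-negative, and vanishes outside $(0,R)$. On each component $(a,a')$ of $\{\Phi>0\}$, the function $\Gamma_R$ is constant. Outside these components, $\psi=0$ almost everywhere.

Let $\mathcal Y_h$ be the union of the intervals $[a+2h,a'-2h]$, and let $n_h$ be the $L^2(\mathcal Y_h)$ norm of $(D_h\psi)_+$. Applying Lemma 1 to each component gives

$$
\|\psi\|^2\le C\sum_hn_h^2. \tag{16}
$$

On $\mathcal Y_h$ we have $D_h\psi=D_hF$. By (10), for any fixed $h_0$ the sum $\sum_{h<h_0}n_h^2$ is bounded uniformly in $R$.

Now let $h\ge4$ and $y\in\mathcal Y_h$. If $|t|\le h$ and $e_t=1$, then $y+t-U_t$ lies in the same component as $y$. Hence

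$$
V_t(y+t)-\Gamma_R(y)=\psi(y+t-U_t)+W_t(y+t).
$$

Substitute this in (14), divide by $h$ and take expectations. With $\tilde\psi(y)=\mathrm E[e_0\psi(y-U_0)]$, stationarity gives

$$
D_h\tilde\psi(y)+D_hu(y)\le\frac1h\int_{-h}^h\Big|\mathrm E\big[e_t\delta_t\{\psi(y+t-U_t)+W_t(y+t)\}\big]\Big|\,dt .
$$

By (13) and the inequalities of Minkowski and Cauchy-Schwarz, the right side has $L^2$ norm at most $\sqrt2\,\varepsilon_h(\|\psi\|+2\sqrt{C_0})$. The kernel of $D_h$ has total variation $4/h$, and $0\le U_0\le2$ when $e_0=1$. So $\|D_h\tilde\psi-qD_h\psi\|\le8\|\psi\|/h$. Together these give

$$
q\,n_h\le\|D_hu\|+\frac8h\|\psi\|+\sqrt2\,\varepsilon_h\big(\|\psi\|+2\sqrt{C_0}\big).
$$

By (6), $\sum_h\|D_hu\|^2<\infty$. By (15), we can choose $h_0\ge4$, independently of $R$, so that the terms with $h\ge h_0$ contribute at most $\frac12\|\psi\|^2+C'$ to the right side of (16), with $C'$ independent of $R$. Since $\|\psi\|$ is finite, it is bounded uniformly in $R$.

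Take a weak limit in $L^2(0,\infty)$ along a sequence $R\to\infty$. Monotonicity and non-negativity survive weak limits on bounded intervals. So there is a non-decreasing $\Gamma\ge0$ with $F-\Gamma\in L^2(0,\infty)$.

*Step 5: return to $k$.* Suppose that $\Gamma\equiv0$, so that $F\in L^2(0,\infty)$. Choose $y$ such that the stationary events $E_t=\{e_t=1,\ V_t(y)\ge1\}$ have positive probability. By (12) and (11),

$$
\mathrm P(E_0\cap E_t)\le \mathrm E[e_tV_t(y+t)]\le C_0\int_0^2F(y+t-v)\,dv\to0\qquad(t\to\infty).
$$

Then the time averages of $I(E_t)$ tend to zero in mean square, although their mean is $\mathrm P(E_0)>0$. This is a contradiction.

Hence $\Gamma_1=\varphi^{-1}(\Gamma)$ is non-decreasing, and is bounded away from zero on some $[y_1,\infty)$ with $y_1>0$. By (9), $r-\Gamma_1\in L^2(y_1,\infty)$. The triangle inequality in $L^2[1,2]$ gives

$$
\big(f(y)-r(y+1)\big)_+^2\le\int_1^2\big(f(y)-f(y+s)\big)_+^2\,ds,
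$$

$$
\big(r(y-2)-f(y)\big)_+^2\le\int_1^2\big(f(y-s)-f(y)\big)_+^2\,ds .
$$

By (8), both right sides are integrable over $y>2$.

For $y>y_1+2$, let $f_0(y)$ be the point of $[\Gamma_1(y-2),\Gamma_1(y+1)]$ nearest to $f(y)$. Then $f_0>0$ and $f-f_0\in L^2(y_1+2,\infty)$. Moreover

$$
f_0(y)\le\Gamma_1(y+1)\le f_0(y+3).
$$

This is (S), with $k_0(e^{-\ell y})=f_0(y)^2/\ell$ and $b=e^{-3\ell}$. ∎

### A.5 Proof of result 1

Let $k$ be regularly varying at zero with index $-\alpha$, and let $X_1>X_2>\cdots$ be the Poisson points. Choose $a_n$ with $\int_{a_n}^\infty k(x)\,dx/x=n$. The strong law and regular variation give $X_n/a_n\to1$ almost surely, and $a_{n+1}/a_n\to1$. So the points are recovered from their normalized weights $p$ by

$$
X=p\,\lim_n(a_n/p_n). \tag{17}
$$

This remains true after any absolutely continuous change of the law of $X$.

By Section 2.2, a Poisson-driven marginal is obtained by normalizing some Poisson process $X'$. Suppose that its weights have the same law as $p$. Then $X_n'/a_n$ has a finite positive limit. Deleting finitely many points does not change this limit, so by the zero-one law it is a constant $c$. By (17), $X'/c$ has the same law as $X$.

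For $\mathrm{NRM}(k)$, comparing intensities with (3) shows that $k$ is almost everywhere equal to a non-increasing function. For $\mathrm{PY}(\alpha,M)$, the stable law reweighted by $T^{-M}$ would be Poisson. The sums $T'$ and $T''$ of the points below and above 1 would then be independent both before and after reweighting. So $(T'+T'')^{-M}$ would be almost surely a function of $T'$ times a function of $T''$, which forces $M=0$. ∎

### A.6 Proof of theorem 3

In an SOU process, $\inf_i\tau_i$ has a shift-invariant law and is less than $+\infty$. It therefore equals $-\infty$, and $G_t$ has infinitely many atoms.

By Gnedin and Pitman (2006), a discrete Gibbs-type prior with infinitely many atoms is of one of two kinds. It is either a mixture of Dirichlet processes over $M\in(0,\infty)$, or a mixture of the laws $\mathrm{PD}(\alpha\,|\,z)$ over $z\in(0,\infty)$ for a fixed $\alpha\in(0,1)$. In the first case, draw $M$ and run Griffin's process. It remains to verify the stated construction for the second.

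The process $T_t$ is ergodic, has only upward jumps, and has a continuous positive marginal density $f_\alpha$ on $(0,\infty)$. So it passes from above $z$ to below $z$ infinitely often in both directions of time. Each passage contains a point of $\mathcal Z=\{s:T_{s-}=z\}$. This set is closed under increasing limits. Hence $\sigma(t)$ is finite and $T_{\sigma(t)-}=z$.

Postpone each jump to $\tau_i'=\inf(\mathcal Z\cap(\tau_i,\infty))$, and put $J_i'=e^{-\lambda(\tau_i'-\tau_i)}J_i$. The new point process is stationary. For fixed $t$, almost surely no $\tau_i'$ equals $t$, and then $\tau_i'\le t$ exactly when $\tau_i<\sigma(t)$. Its SOU process therefore equals $G_{\sigma(t)-}$ almost surely.

Given total mass $z$, the first $n$ stable jumps in size-biased order have density

$$
\frac{f_\alpha(z-v_1-\dots-v_n)}{f_\alpha(z)}\prod_{i=1}^n\frac{v_i^{-\alpha}}{z-v_1-\dots-v_{i-1}},\qquad v_1+\dots+v_n<z
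$$

(Pitman, 2003). By Scheffé's lemma, these laws are continuous in $z$. Since the weights sum to one, $\mathrm{PD}(\alpha\,|\,z)$ is weakly continuous in $z$ for the $\ell^1$ topology. Thus, for bounded continuous $\Psi$, the function $\bar\Psi(z)=\int\Psi\,d\mathrm{PD}(\alpha\,|\,z)$ is continuous.

Let $\sigma_n$ be the largest multiple of $2^{-n}$ strictly below $\sigma(t)$. The event $\{\sigma_n=s\}$ is determined by $z$, $T_s$ and the jumps arriving after $s$. Given these, the weights $p_s$ of $G_s$ have law $\mathrm{PD}(\alpha\,|\,T_s)$. Summing over $s$ gives

$$
\mathrm E\,\Psi(p_{\sigma_n})=\mathrm E\,\bar\Psi(T_{\sigma_n}).
$$

As $n\to\infty$, $p_{\sigma_n}\to p_{\sigma(t)-}$ in $\ell^1$ and $T_{\sigma_n}\to z$. Bounded convergence gives $\mathrm E\,\Psi(p_{\sigma(t)-})=\int\bar\Psi\,d\gamma$, which is the required marginal. ∎
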